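# Bandit learning under bounded corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic bandits in which each reward is replaced, with probability $\eta$, by an adversarial value from $[-B,B]$. This is the model of Kapoor, Patel and Kar (2019). Known regret guarantees for it either need gaps that are large compared to $\eta$, or contain a term linear in the horizon $T$. We show that neither is necessary when the clean rewards are symmetric and unbounded, because observations outside $[-B,B]$ cannot be forged. A single UCB algorithm has logarithmic regret for all gaps and every $\eta<1$. For $K$ Gaussian arms with unknown variances and $0<\eta<1/2$, the minimax regret is

$$(1+o(1))\,\sqrt2\,\Big(1-\frac1K\Big)\,\Phi^{-1}\!\Big(\frac1{2(1-\eta)}\Big)\,\frac{BT}{\sqrt{\ln T}},$$

and the price of not knowing $B$ is exactly a factor $2K/(K-1)$. Heavier tails make the problem easier: the rate is $T/\ln T$ for Laplace noise and, up to logarithms, $T^{(\nu+1)/(\nu+2)}$ for Student noise with $\nu$ degrees of freedom. We also obtain $\tilde{\mathcal O}(\sqrt T)$ regret for linear contextual bandits with arbitrary contexts.

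**Keywords** Robust learning · Bandit algorithms · Minimax regret

## 1 Introduction

Robust bandit algorithms are built on the advice that extreme observations should be distrusted. They take medians, trim samples and clip losses. In some applications, however, the false observations are the moderate ones.

*Fraud that avoids audits*: a forger who knows that large transactions are inspected will keep the forged ones small.

*Default readings*: a failing device may return a placeholder from a fixed range, while genuine readings have no such cap.

The multi-armed model of Kapoor et al. (2019) has this feature. Its clean rewards are Gaussian, hence unbounded, whereas its corruptions have magnitude at most $B$. Their median-based algorithms make no use of the difference. They achieve sublinear uncorrupted regret when $\eta\le\Delta_{\min}/(4e\sigma_0)$, where $\Delta_{\min}$ is the smallest gap and $\sigma_0$ bounds the standard deviations. Without that condition their bounds pay an extra $4e\eta\sigma_0T$. Later work removed the bound on the corruptions and showed that a condition of this kind then becomes necessary.

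We ask what the bound is worth: *can an adversary whose corruptions are bounded force linear uncorrupted regret at all?*

On a fixed instance it cannot, even if it corrupts 99% of the rewards. If it may tune the variances to the horizon, it still cannot as long as $\eta<1/2$, and we determine the largest regret it can force, including the leading constant. The main algorithmic change is to supplement the median with the midpoint of two extreme quantiles.

### 1.1 Organization

Sect. 2 places the results in context and Sect. 3 fixes notation. Sect. 4 gives a lower bound and the algorithm rUCB-Mid for general symmetric noise. Sect. 5 finds the exact Gaussian constants, with $B$ known and unknown. Sect. 6 treats linear contextual bandits and Sect. 7 discusses limitations. Proofs are in the appendices.

## 2 Related works and our contributions

### 2.1 Contaminated bandits

Bandits under the contamination model of Huber (1964) and its variants were studied by Kapoor et al. (2019), Altschuler et al. (2019) and Niss and Tewari (2020), and with contexts by Chen et al. (2021). At a constant corruption rate, the regret bounds in this line of work that hold for all gaps are linear in $T$.

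The sharpest result we know is that of Agrawal et al. (2024). For unit-variance Gaussian arms and unbounded corruptions, they show that logarithmic regret is possible precisely when the gaps exceed $2\Phi^{-1}(1/(2(1-\eta)))$, and they attain the optimal constant. Theorem 2 shows that any finite known bound on the corruptions removes this threshold. The same quantity then reappears as the constant of a sublinear minimax rate (Theorem 4).

### 2.2 Corruption budgets

Another line of work bounds the regret in terms of the total amount of corruption (Lykouris et al. 2018; Gupta et al. 2019; He et al. 2022). That total grows linearly in our setting, and so do the resulting bounds.

### 2.3 Estimation from the tails

Averaging two symmetric quantiles is a classical estimator (Mosteller 1946), and Gaussians can be learnt from truncated samples (Daskalakis et al. 2018). Extreme observations have been used against one-sided contamination (Carpentier et al. 2021), against missing data (Ma et al. 2024) and for adaptive robust confidence intervals (Luo and Gao 2024). Diakonikolas et al. (2026) obtain a contamination error of order $1/\sqrt{\log n}$ in regression from the tails of clean *covariates*.

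The idea that tails can restore consistency is therefore not ours. To our knowledge, the regret rates and constants below are new. Our lower bounds adapt the usual two-point construction for contamination (Chen et al. 2018) to an adversary that cannot reach the tails.

### 2.4 Heavy tails and unknown ranges

For uncorrupted bandits under moment assumptions, heavier tails raise the regret (Bubeck et al. 2013). Corollary 1 shows the reverse order here. Not knowing a range or a moment bound is known to preclude logarithmic regret (Ashutosh et al. 2021; Hadiji and Stoltz 2023). Theorem 6 is an analogue for the corruption bound, and Theorem 5 gives the exact minimax price of not knowing it.

## 3 Notation

A *noise shape* is an even, continuous, positive probability density $f$ that is non-increasing on $[0,\infty)$. We write $F$ for its distribution function and $Q=1-F$ for its tail. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. We write $\mathrm{clip}(y;c,r)$ for the point of $[c-r,c+r]$ nearest to $y$.

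Given $n$ numbers and $\alpha\in[0,1)$, let $U(\alpha)$ be the $(\lfloor\alpha n\rfloor+1)$-th largest and $L(\alpha)$ the $(\lfloor\alpha n\rfloor+1)$-th smallest. Throughout, $T\ge K\ge2$, the horizon is known, and

$$q=1-\eta,\qquad \ell=\ln(4KT^3),\qquad \varepsilon_n=\sqrt{\ell/n}.$$

## 4 Multi-armed bandits with bounded corruptions

### 4.1 Problem setting

Arm $i\in[K]$ has an unknown centre $\mu_i$ and an unknown scale $\sigma_i\in(0,\sigma_0]$. Its clean rewards are independent copies of $\mu_i+\sigma_i\xi$, where $\xi$ has density $f$. The gaps are $\Delta_i=\max_j\mu_j-\mu_i$.

### 4.2 Adversary model

**Problem Setting 1** Bandits with bounded corruptions

For $t=1,\dots,T$:

1. The player pulls an arm $I_t$, and a clean reward $r_t^*$ is drawn.
2. The adversary picks $\zeta_t\in[-B,B]$.
3. An independent coin is tossed. The player observes $r_t=\zeta_t$ with probability $\eta$, and $r_t=r_t^*$ otherwise.

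In our upper bounds, $\zeta_t$ may depend on the past, on $I_t$ and on $r_t^*$. In our lower bounds, it is drawn independently from a fixed law attached to the pulled arm, as the model of Kapoor et al. permits.

We also assume $|\mu_i|\le B$. A finite minimax regret requires some bound on the centres, and any given instance satisfies this one once $B$ is enlarged.

### 4.3 Notion of regret

We use the uncorrupted regret $\bar R_T^*(\pi)=\mathbb E\sum_{t\le T}\Delta_{I_t}$. The linear lower bound of Kapoor et al. concerns a different quantity, which charges the player for the corrupted values themselves.

Fix $f$, $K$, $\sigma_0$ and a bound $\eta_0$ on the corruption rate. Let $\mathcal R_T(\pi;B)$ be the supremum of $\bar R_T^*(\pi)$ over all instances and adversaries as above with $\eta\le\eta_0$. The minimax regret is $\mathcal R_T(B)=\inf_\pi\mathcal R_T(\pi;B)$.

### 4.4 A minimax regret lower bound

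The adversary can make two nearby arms look identical inside $[-B,B]$. The information that remains in the tails is measured by

$$V(h,x)=\int_x^\infty\big(f(y-h)-f(y+h)\big)\ln\frac{f(y-h)}{f(y+h)}\,dy .$$

**Theorem 1** *Let $\eta\in(0,1)$ and $0<h\le x$ satisfy $(1-\eta)F(h)\le1/2$ and $B/x\le\sigma_0$. For every policy $\pi$ there is an instance with corruption rate $\eta$ and all scales equal to $B/x$ on which*

$$\bar R_T^*(\pi)\ge\frac{2hBT}{x}\left(1-\frac1K-\sqrt{\frac{T\,V(h,x)}{2K}}\right).$$

For Gaussian noise and $\eta\ge1/2$, taking $h=x/2$ and $x\to\infty$ shows that the minimax regret is at least $(1-1/K)BT$. Sublinear bounds that are uniform over the scales therefore require $\eta<1/2$. Bounds for a fixed instance do not, as we show next.

### 4.5 rUCB-Mid: optimism from extreme quantiles

A quantile below $-B$ is determined by clean observations alone. If we pair it with a slightly more extreme upper quantile, symmetry makes their midpoint an upper confidence bound on the centre. The unknown factor $1-\eta$ thins both tails equally and cancels.

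**Algorithm 1** rUCB-Mid

**Input:** $B$, $T$, and a bound $\eta_0\ge\eta$ (the value $\eta_0=1$ is allowed)

Pull each arm once. Thereafter pull an arm with the largest index. The index of an arm with $n$ observations is the minimum of the following, where $\varepsilon=\varepsilon_n$:

1. the number $B$;
2. the quantile $U(a_0^2)$, where $a_0=\sqrt{(1-\eta_0)/2}-\varepsilon$, provided $a_0\ge0$;
3. the midpoints $M(a)=\frac12\big(U(a^2)+L((a+2\varepsilon)^2)\big)$, over all $a\ge0$ with $a+2\varepsilon<1$ and $L((a+2\varepsilon)^2)<-B$.

One scan of the sorted observations computes the index. The algorithm is told neither $f$ nor the scales. Its performance is governed by the *tail information* of each arm,

$$J_i=\min_{2B\le s\le4B}\ \frac{f(s/\sigma_i)^2}{\sigma_i^2\,Q(s/\sigma_i)}>0 .$$

**Theorem 2** *For every $\eta<1$ and all gaps, rUCB-Mid satisfies*

$$\bar R_T^*\le2BK+\min\left\{\sum_{i:\Delta_i>0}\frac{64\,\ell}{(1-\eta)J_i\Delta_i},\ \ 16\sqrt{\frac{KT\ell}{(1-\eta)\min_iJ_i}}\right\}.$$

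This bound deteriorates when a scale is tiny, since the tails then rarely leave $[-B,B]$. In that regime, however, the adversary can move a central quantile by only $\mathcal O(\eta\sigma_i)$. Balancing the two effects gives a bound that is uniform over the scales. Put

$$\psi(x)=\min_{1\le t\le x}\frac{t^2f(t)^2}{Q(t)} .$$

**Theorem 3** *Let $\eta_0\le1/4$. There is a constant $C_f$, depending only on $f$, such that for every $x\ge2$,*

$$\mathcal R_T(\text{rUCB-Mid};B)\le C_f\left(BK\ell+\sigma_0\sqrt{KT\ell}+\frac{\eta_0BT}{x}+B\sqrt{\frac{KT\ell}{\psi(x)}}\right).$$

**Corollary 1** *Fix $K,B,\sigma_0$ and $\eta_0\in(0,1/4]$. For all large $T$, the following bounds hold up to factors that depend only on $f$.*

| Noise | Lower bound on $\mathcal R_T(B)$ | Upper bound for rUCB-Mid |
|---|---|---|
| Gaussian | $\eta_0BT/\sqrt{\ln T}$ | $\eta_0BT/\sqrt{\ln T}$ |
| Laplace | $\eta_0BT/\ln T$ | $\eta_0BT/\ln T$ |
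| Student, $\nu$ degrees of freedom | $\eta_0BT\big(\frac{K}{\eta_0^2T}\big)^{1/(\nu+2)}$ | $\eta_0BT\big(\frac{K\ln T}{\eta_0^2T}\big)^{1/(\nu+2)}$ |

## 5 Exact constants for Gaussian rewards

In this section $f=\varphi$, $\eta_0\in(0,1/2)$, and

$$b=\Phi^{-1}\Big(\frac1{2(1-\eta_0)}\Big).$$

### 5.1 rETC-Tail: a minimax-optimal algorithm

A midpoint needs both tails to leave $[-B,B]$. To reach the optimal constant we must also use arms for which only one tail does. The spacing between two extreme quantiles on that side reveals the scale, which lets us extrapolate back to the centre. This estimate is accurate enough when the scale is small, and the midpoint is accurate when the scale is large. Clipping one to a neighbourhood of the other combines them without reference to $B$.

For large $T$, set

$$n=\lceil T/\ln T\rceil,\qquad\alpha=\ell^3/n,\qquad z=Q^{-1}(\alpha)\sim\sqrt{2\ln T},\qquad\rho(s)=\frac{(b+1/z)\,s}{z-1}.$$

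**Algorithm 2** rTail, applied to $n$ observations of one arm

1. Set $m=U(1/2)$.
2. If $U(\alpha)<-L(\alpha)$, carry out steps 3 and 4 on the negated observations, and negate the resulting $\tau$.
3. Set $S=U(\alpha)$ and $\tilde\mu=S-z^2\big(U(\alpha/4)-S\big)/\ln4$.
4. Set $\tau=\mathrm{clip}\big(\tfrac12(U(\alpha)+L(\alpha));\ \tilde\mu,\ Sz^{-3/2}\big)$.
5. Return $(m,S,\tau)$.

**Algorithm 3** rETC-Tail

1. Pull each arm $n$ times and obtain $(m_i,S_i,\tau_i)$ from rTail.
2. *If $B$ is known:* set $\hat\mu_i=m_i$ when $S_i\le B$, and $\hat\mu_i=\tau_i$ otherwise. In each remaining round, pull arm $i$ with probability $p_i=(\hat\mu_i-\theta)_+/(2\rho(B))$, where $\theta$ makes the $p_i$ sum to one.
3. *If $B$ is unknown:* set $\hat\mu_i=\mathrm{clip}(\tau_i;m_i,\rho(S_i))$ and commit to an arm with the largest $\hat\mu_i$.

Step 2 randomizes between arms that the data cannot order, an idea familiar from treatment choice under ambiguity (Manski 2009).

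**Theorem 4** *For all $K$, $B$, $\sigma_0$ and $\eta_0\in(0,1/2)$,*

$$\lim_{T\to\infty}\frac{\sqrt{\ln T}}{BT}\,\mathcal R_T(B)=\sqrt2\,b\,\Big(1-\frac1K\Big),$$

*and rETC-Tail with known $B$ attains this limit.*

The limit does not involve $\sigma_0$. The hardest arms have scale about $B/\sqrt{2\ln T}$, the largest at which $T$ clean rewards are likely to stay inside $[-B,B]$.

### 5.2 The price of not knowing the bound

Kapoor et al. do not give $B$ to the player. For a policy $\pi$ that receives $T$ and $\eta_0$ but not $B$, define

$$\Gamma_\pi(B)=\limsup_{T\to\infty}\frac{\sqrt{\ln T}}{BT}\,\mathcal R_T(\pi;B).$$

**Theorem 5** *With $B$ unknown, rETC-Tail has $\Gamma_\pi(B)\le2\sqrt2\,b$ for every $B>0$. Conversely, any policy with $\Gamma_\pi(B_0)<\infty$ for some $B_0>0$ has*

$$\liminf_{B\to\infty}\Gamma_\pi(B)\ge2\sqrt2\,b .$$

*Hence $\min_\pi\sup_B\Gamma_\pi(B)=2\sqrt2\,b$, which is $2K/(K-1)$ times the constant of Theorem 4.*

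The reason for the loss is that a player who does well for small $B$ must believe any tail that looks clean. An adversary with a larger bound can forge such tails, and can push two arms in opposite directions.

On a fixed instance the price can be made to grow arbitrarily slowly, but it cannot be kept bounded.

**Theorem 6** *(a) Let $\omega(T)\to\infty$. Run rUCB-Mid with $\eta_0=1$ and with $(\ln\omega(T))^{1/4}$ in place of $B$. On every Gaussian instance with $\eta<1$ and bounded corruptions, its regret is $o(\omega(T)\ln T)$.*

*(b) Let $\eta=\eta_0\in(0,1/2)$ and $0<\Delta<2b\sigma$. There is a Gaussian instance with bounded corruptions, all scales $\sigma$ and all nonzero gaps $\Delta$, with the following property. Any policy whose regret is at most $T^{o(1)}$ on every Gaussian instance with rate $\eta$ and bounded corruptions has $\bar R_T^*/\ln T\to\infty$ on this instance.*

## 6 Linear contextual bandits with bounded corruptions

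### 6.1 Problem setting

In round $t$ the player receives a finite set $A_t$ in the unit ball of $\mathbb R^d$, which may depend arbitrarily on the past, and pulls $\mathbf x_t\in A_t$. The clean reward is $\langle\mathbf w^*,\mathbf x_t\rangle+\xi_t$, where $\|\mathbf w^*\|_2\le B$. Given the past and $\mathbf x_t$, the density $f_t$ of $\xi_t$ is a noise shape. The adversary is that of Sect. 4.2.

The player knows $B$ and a number $\kappa>0$ such that $(1-\eta)f_t(2B)\ge\kappa$ for all $t$. The densities are otherwise unknown. We impose no subset regularity condition on the contexts.

### 6.2 rUCB-Tube: learning from large residuals only

If a prediction lies in $[-B,B]$, a corrupted reward cannot leave a residual larger than $2B$. An algorithm that ignores all residuals of at most that size is therefore unaffected by the corrupted values. This amounts to using the insensitive loss of support vector regression (Vapnik 1995). We combine it with online Newton confidence sets in the manner of Zhang et al. (2016).

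**Algorithm 4** rUCB-Tube

Set $\mathbf w_1=\mathbf 0$, $M_1=I$ and $\beta^2=B^2+\kappa^{-2}\big(2\ln T+d\ln(1+T/d)\big)$. For $t=1,\dots,T$:

1. Pull $\mathbf x_t\in\arg\max_{\mathbf x\in A_t}\langle\mathbf w_t,\mathbf x\rangle+\beta\|\mathbf x\|_{M_t^{-1}}$.
2. Let $s_t$ be the sign of $r_t-\langle\mathbf w_t,\mathbf x_t\rangle$ if its magnitude exceeds $2B$, and $s_t=0$ otherwise.
3. Set $M_{t+1}=M_t+\mathbf x_t\mathbf x_t^\top$.
4. Let $\mathbf w_{t+1}$ be the projection, in the norm $\|\cdot\|_{M_{t+1}}$, of $\mathbf w_t+\kappa^{-1}s_tM_{t+1}^{-1}\mathbf x_t$ onto $\{\mathbf w:\|\mathbf w\|_2\le B\}$.

**Theorem 7** *For every $\eta<1$, rUCB-Tube satisfies*

$$\mathbb E\sum_{t\le T}\max_{\mathbf x\in A_t}\langle\mathbf w^*,\mathbf x-\mathbf x_t\rangle\le2\beta\sqrt{2dT\ln(1+T/d)}+2B=\tilde{\mathcal O}\big(d\sqrt T/\kappa\big).$$

## 7 Discussion and future work

Our results rely on the noise being symmetric far into its tails, and they do not apply to bounded clean rewards such as clicks. For Gaussian noise, $1/J_i$ and $1/\kappa$ are exponential in $B^2/\sigma^2$. The rate of Theorem 4 improves on $\eta\sigma_0T$ only once $\sqrt{\ln T}$ is large compared to $B/\sigma_0$. For Student noise these dependences are polynomial. We have not run experiments.

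It also matters that a coin decides which rounds are corrupted. The adversary in the linear setting of Kapoor et al. chooses the rounds after seeing the clean rewards. It could delete tail observations, and our theorems do not cover it.

Three questions remain open: the logarithmic gap in the last row of Corollary 1, the price of an unknown $B$ under heavy tails, and the minimax rate over all noise scales in the linear setting.

## A Proofs from Sect. 4

We use two standard facts (Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2). First, if two instances differ only in the law of the observations from arm $j$, the KL divergence between the two interactions is $\mathbb E[N_j]$ times the divergence between those laws. Here $N_j$ counts the pulls of arm $j$ and the expectation is under the first instance. Second, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$.

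**Proof of Theorem 1** Rescale so that all scales are 1 and $B=x$. Let $f_\pm(y)=f(y\mp h)$. Since $f_+\ge f_-$ on $[0,\infty)$ and $f_+\le f_-$ on $(-\infty,0]$,

$$q\int(f_+-f_-)_+=q\,(2F(h)-1)\le\eta .$$

We may therefore define corruption laws $H_\pm$ on $[-x,x]$ as follows. The measure $\eta H_\pm$ has density $q(f_\mp-f_\pm)_+$ on this interval, and its remaining mass is placed at 0. By symmetry the two atoms have equal mass.

The observed laws $P_\pm=qf_\pm+\eta H_\pm$ then agree on $[-x,x]$. Hence

$$\mathrm{KL}(P_-\|P_+)=q\int_{|y|>x}f_-\ln\frac{f_-}{f_+}=qV(h,x)\le V(h,x).$$

When every arm has law $P_-$, some arm $j$ has $\mathbb EN_j\le T/K$. Change that arm to $P_+$. By Pinsker's inequality, in the new instance

$$\mathbb EN_j\le T/K+T\sqrt{TV(h,x)/(2K)}.$$

Each pull of another arm costs $2h$, which is $2hB/x$ in the original units. □

For the upper bounds, draw in advance the clean reward and the coin for each successive pull of each arm. For the arm under discussion we drop the subscript and write

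$$g(s)=\sqrt{q\,Q(s/\sigma)},$$

which is strictly decreasing on $\mathbb R$.

**Lemma 1** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which the following hold for the first $n$ observations of every arm, for all $n\le T$ and $\alpha\in[0,1)$.*

*(a) $g(U(\alpha)-\mu)\le\sqrt\alpha+\varepsilon_n$ and $g(\mu-U(\alpha))\le\sqrt{1-\alpha}+\varepsilon_n$.*

*(b) If $U(\alpha)>B$, then $g(U(\alpha)-\mu)\ge\sqrt\alpha-\varepsilon_n$.*

*The same holds with $\mu-L(\alpha)$ in place of $U(\alpha)-\mu$, the condition in (b) becoming $L(\alpha)<-B$.*

**Proof** Fix an arm and $n$. Map each uncorrupted reward $r^*$ to $qQ((r^*-\mu)/\sigma)$, and each corrupted pull to an independent uniform point of $(q,1)$. The $n$ images are independent and uniform on $[0,1]$. Let $N(p)$ count those in $[0,p]$.

Suppose $\sqrt{N(p)/n}>\sqrt p+\varepsilon_n$ for some $p$, and put $k=N(p)$. Then $N(p_k)\ge k$ at the deterministic point given by $\sqrt{p_k}=\sqrt{k/n}-\varepsilon_n$. For each $k$ this has probability at most $e^{-\ell}$, by Chernoff's bound and $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$. Downward deviations are treated in the same way, with $\sqrt{p_k}=\sqrt{k/n}+\varepsilon_n$. The total failure probability is at most $2ne^{-\ell}$.

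Repeat the argument with $F$ in place of $Q$, and take a union bound over arms and $n$. Outside an event of probability $4KT^2e^{-\ell}=1/T$, every half-line $A$ satisfies

$$\left|\sqrt{\tfrac1n\#\{\text{uncorrupted observations in }A\}}-\sqrt{q\,\mathbb P(r^*\in A)}\right|\le\varepsilon_n .$$

Open half-lines follow from closed ones by taking limits.

At most $\alpha n$ observations lie strictly above $U(\alpha)$, and at most $(1-\alpha)n$ lie strictly below it. This gives (a). More than $\alpha n$ lie in $[U(\alpha),\infty)$, and if $U(\alpha)>B$ they are all uncorrupted. This gives (b). Negating the observations gives the statements for $L$. □

**Lemma 2** *On $\mathcal G$, the index $W$ of an arm with $n$ observations satisfies*

$$0\le W-\mu\le8\varepsilon_n/\sqrt{qJ}.$$

*If $\eta_0\le1/4$ and $\varepsilon_n\le1/100$, then also $W-\mu\le C_f\,\sigma(\eta_0+\varepsilon_n)$.*

**Proof** Write $\varepsilon=\varepsilon_n$.

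*Optimism.* We check each term of the index. First, $B\ge\mu$. Second, Lemma 1(a) gives $g(U(a_0^2)-\mu)\le\sqrt{(1-\eta_0)/2}\le g(0)$, so $U(a_0^2)\ge\mu$. Third, for an admissible $a$, write $U=U(a^2)$ and $L=L((a+2\varepsilon)^2)$. Parts (a) and (b) give

$$g(U-\mu)\le a+\varepsilon\le g(\mu-L).$$

Thus $U-\mu\ge\mu-L$, that is, $M(a)\ge\mu$.

*The tail bound.* On $[2B,4B]$ we have $|g'|\ge v:=\sqrt{qJ}/2$. We must show $W-\mu\le4\varepsilon/v$. If $4\varepsilon\ge2Bv$, this follows from $W-\mu\le2B$.

Otherwise $g(2B)-g(4B)>4\varepsilon$. Take $a=g(4B)+\varepsilon$, so that $a+3\varepsilon<g(2B)<1$. By Lemma 1(a), both $g(U-\mu)$ and $g(\mu-L)$ are at most $a+3\varepsilon$. Hence both $U-\mu$ and $\mu-L$ exceed $2B$. It follows that $U>B$ and $L<-B$, and that $a$ is admissible.

Lemma 1(b) now gives $g(U-\mu)\ge a-\varepsilon=g(4B)$. Therefore

$$2B<\mu-L\le U-\mu\le4B,\qquad g(\mu-L)-g(U-\mu)\le4\varepsilon .$$

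The bound on $|g'|$ yields $2(M(a)-\mu)=(U-\mu)-(\mu-L)\le4\varepsilon/v$.

*The central bound.* Let $u=(U(a_0^2)-\mu)/\sigma$. Since $a_0^2\ge(1-\eta_0)/2-2\varepsilon$, the second inequality of Lemma 1(a) gives $qF(u)\le(1+\eta_0)/2+5\varepsilon$. So

$$F(u)\le\frac12+\frac{\eta_0+5\varepsilon}{1-\eta_0}\le0.9 .$$

The claim follows because $f$ is bounded below on $[0,F^{-1}(0.9)]$. □

**Proof of Theorem 2** The initial pulls and the complement of $\mathcal G$ together contribute at most $2BK$. On $\mathcal G$, the index of the pulled arm is at least $\max_j\mu_j$. So if arm $i$ is pulled when it has $n$ observations, Lemma 2 gives

$$\Delta_i\le8\sqrt{\ell/(nqJ_i)}.\tag{1}$$

The arm is therefore pulled at most $64\ell/(qJ_i\Delta_i^2)$ times after its first pull, which gives the first bound. For the second, sum (1) over all pulls and use

$$\sum_i\sum_{n\le N_i}n^{-1/2}\le2\sqrt{KT}.\tag{2}$$

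□

**Proof of Theorem 3** Work on $\mathcal G$ and divide the arms by scale.

- If $\sigma_i\le4B/x$, the first $\lceil10^4\ell\rceil$ pulls cost at most $2B$ each. By the central bound in Lemma 2, each later pull costs at most $C_f(4B\eta_0/x+\sigma_0\varepsilon_n)$.
- If $4B/x<\sigma_i\le2B$, then $s/\sigma_i\in[1,x]$ for all $s\in[2B,4B]$. Hence $J_i\ge\psi(x)/(16B^2)$.
- If $\sigma_i>2B$, then $s/\sigma_i\le2$ for all such $s$. Hence $J_i\ge f(2)^2/\sigma_0^2$.

Apply (1) with $q\ge3/4$ in the last two cases, and sum over all pulls using (2). □

**Proof of Corollary 1** For the lower bounds, apply Theorem 1 with $\eta=\eta_0$ and $F(h)=1/(2(1-\eta_0))$. Then $h$ is of order $\eta_0$. It suffices to choose $x$ with $TV(h,x)\le K/8$, since the regret is then at least $hBT/(2x)$. As $(u-v)\ln(u/v)\le u\ln^2(u/v)$ for $u\ge v$,

$$V(h,x)\le\int_x^\infty f(y-h)\ln^2\frac{f(y-h)}{f(y+h)}\,dy .$$

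*Gaussian.* The logarithm equals $2hy$, so for fixed $h$,

$$V(h,x)\le4h^2\int_x^\infty y^2\varphi(y-h)\,dy=e^{-(1+o(1))x^2/2}.\tag{3}$$

Take $x=2\sqrt{\ln T}$. For the upper bound, $Q(t)\le\varphi(t)/t$ gives $\psi(x)\ge\varphi(x)$. Take $x=\sqrt{\ln T}$ in Theorem 3.

*Laplace.* Here $V(h,x)\le2h^2e^{h-x}$ and $\psi(x)\ge e^{-x}/2$. Take $x=2\ln T$ for the lower bound and $x=\frac12\ln T$ for the upper bound.

*Student.* For $t\ge1$, $f(t)$ and $Q(t)$ are of order $t^{-\nu-1}$ and $t^{-\nu}$, and $|(\ln f)'(t)|\le(\nu+1)/t$. Thus $V(h,x)\le C_f\eta_0^2x^{-\nu-2}$ for large $x$, and $\psi(x)$ is of order $x^{-\nu}$. For the lower bound, take $x$ to be a large multiple of $(\eta_0^2T/K)^{1/(\nu+2)}$. For the upper bound, take $x=(\eta_0^2T/(K\ell))^{1/(\nu+2)}$. □

## B Proofs from Sect. 5

**Lemma 3** *There are $T_0$ and $C$, depending only on $K,B,\sigma_0,\eta_0$, such that for $T\ge T_0$, on $\mathcal G$, the output of rTail for every arm satisfies:*

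*(a) $|m-\mu|\le\rho(S)$;*

*(b) if $S>B$, then $|\tau-\mu|\le Cz^{-3/2}$.*

**Proof** Let $\Lambda=-\ln Q$. The usual Gaussian tail bounds give $t\le\Lambda'(t)\le t+1/t$ for $t>0$. We also have $\varepsilon_n=\sqrt\alpha/\ell$, $1/\ell=\mathcal O(z^{-2})$ and $q\in[1/2,1]$. Put

$$u=\frac{U(\alpha)-\mu}{\sigma},\qquad u'=\frac{U(\alpha/4)-\mu}{\sigma},\qquad v=\frac{\mu-L(\alpha)}{\sigma}.$$

(a) By Lemma 1(a), both $\Lambda(u)$ and $\Lambda(v)$ are at least $\Lambda(z)+\ln q-\mathcal O(1/\ell)$. Hence $u,v\ge z-1$ for large $T$, and

$$S=\max\{U(\alpha),-L(\alpha)\}\ge\sigma\,\frac{u+v}2\ge\sigma(z-1).\tag{4}$$

Lemma 1(a) at level $1/2$ gives

$$\Phi(|m-\mu|/\sigma)\le\frac{(\sqrt{1/2}+\varepsilon_n)^2}{1-\eta_0}.$$

So $|m-\mu|\le\sigma(b+\mathcal O(\varepsilon_n))\le\sigma(b+1/z)$. Together with (4), this proves (a).

(b) By symmetry assume $S=U(\alpha)>B$. Then $U(\alpha/4)>B$ as well, and both parts of Lemma 1 apply:

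$$\Lambda(u)=\Lambda(z)+\ln q+\mathcal O(z^{-2}),\qquad\Lambda(u')=\Lambda(u)+\ln4+\mathcal O(z^{-2}).$$

Thus $u$ and $u'$ are both $z+\mathcal O(1/z)$, and so is $\Lambda'$ between them. The mean value theorem gives $z^2(u'-u)/\ln4=z+\mathcal O(1/z)$. Consequently

$$\tilde\mu-\mu=\sigma\big(u-z^2(u'-u)/\ln4\big)=\mathcal O(\sigma/z).$$

By (4), this is smaller in magnitude than $Sz^{-3/2}$ for large $T$. So the clipping interval in step 4 contains $\mu$. There are two cases.

If $L(\alpha)<-B$, Lemma 1 also gives $\Lambda(v)=\Lambda(u)+\mathcal O(z^{-2})$, so $|u-v|=\mathcal O(z^{-3})$. The midpoint is then within $\mathcal O(\sigma_0z^{-3})$ of $\mu$. Clipping to an interval that contains $\mu$ cannot increase this error.

If $L(\alpha)\ge-B$, then $\sigma(z-1)\le\mu-L(\alpha)\le2B$. Hence $S=\mu+\sigma u\le4B$ for large $T$, and $|\tau-\mu|\le2Sz^{-3/2}\le8Bz^{-3/2}$. □

**Proof of Theorem 4** For the lower bound, apply Theorem 1 with $\eta=\eta_0$, $h=b$ and $x=(1+\delta)\sqrt{2\ln T}$. By (3), $TV(b,x)\to0$. Then let $\delta\downarrow0$.

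For the upper bound, exploration and the complement of $\mathcal G$ cost at most $2BKn+2B=\mathcal O(T/\ln T)$. Put $D=2\rho(B)$, so that $D\sim\sqrt2\,bB/\sqrt{\ln T}$. Since $b>0$, Lemma 3 gives $|\hat\mu_i-\mu_i|\le D/2$ for all $i$ on $\mathcal G$, once $T$ is large.

Let $j$ be a best arm. The expected cost of each remaining round is at most

$$\sum_{i\ne j}p_i(\hat\mu_j-\hat\mu_i+D)=\hat\mu_j-\sum_ip_i\hat\mu_i+D(1-p_j).$$

By the definition of the $p_i$, we have $\hat\mu_j\le\theta+Dp_j$ and $\sum_ip_i\hat\mu_i=\theta+D\sum_ip_i^2$. The cost is therefore at most $D(1-\sum_ip_i^2)\le D(1-1/K)$. □

The next lemma shows that a law with clean tails can also be explained by a shifted, slightly narrower Gaussian with forged tails. In it, $\eta=\eta_0$.

**Lemma 4** *Let $0<\lambda<2b$. There are $\gamma\in(0,1)$ and $A>0$ with the following property. For all $\mu$, $\sigma$ and either sign, there are probability measures $H$ on $[\mu-A\sigma,\mu+A\sigma]$ and $H'$ on $\mathbb R$ such that*

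$$q\,\mathcal N(\mu,\sigma^2)+\eta H=q\,\mathcal N(\mu\pm\lambda\sigma,\gamma^2\sigma^2)+\eta H'.$$

*Outside that interval, $\eta H'\le\mathcal N(\mu,\sigma^2)$.*

**Proof** Take $\mu=0$, $\sigma=1$ and the plus sign. Let $\varphi_1$ be the density of $\mathcal N(\lambda,\gamma^2)$. As $\gamma\uparrow1$,

$$q\int(\varphi_1-\varphi)_+\to q\,(2\Phi(\lambda/2)-1)<q\,(2\Phi(b)-1)=\eta .$$

Fix $\gamma<1$ for which $r=\eta-q\int(\varphi_1-\varphi)_+\ge0$. Set

$$\eta H=q(\varphi_1-\varphi)_++r\delta_0,\qquad\eta H'=q(\varphi-\varphi_1)_++r\delta_0,$$

where $\delta_0$ is the unit mass at 0. Both sides of the claimed identity equal $q\max(\varphi,\varphi_1)+r\delta_0$. The set $\{\varphi_1>\varphi\}$ is bounded because $\gamma<1$. □

**Proof of Theorem 5** *Upper bound.* Work on $\mathcal G$ with $T$ large. By Lemma 3(a), the interval to which $\tau_i$ is clipped contains $\mu_i$. If $S_i\le B$, the error of $\hat\mu_i$ is therefore at most $2\rho(B)$. If $S_i>B$, it is at most $|\tau_i-\mu_i|\le Cz^{-3/2}\le2\rho(B)$. The chosen arm thus has gap at most $4\rho(B)\sim2\sqrt2\,bB/\sqrt{\ln T}$. The other costs are $\mathcal O(T/\ln T)$, as before.

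*Lower bound.* Fix $B$ and $0<\delta<\lambda<2b$, and let $\sigma=B/((1+\delta)\sqrt{2\ln T})$. Apply Lemma 4 to arm 1 with centre $\delta\sigma$ and the minus sign. Apply it to every other arm with centre 0 and the plus sign. This gives two instances.

- Instance I has centres $(\delta\sigma,0,\dots,0)$, scale $\sigma$ and corruption laws $H$. Since $\sigma\to0$, it respects the bound $B_0$ for large $T$.
- Instance II has centres $((\delta-\lambda)\sigma,\lambda\sigma,\dots,\lambda\sigma)$ and scale $\gamma\sigma$. Its corruptions are drawn from $H'$ and clipped to $[-B,B]$.

Only the clipping distinguishes the observed laws. It affects a given pull with probability at most $2Q(B/\sigma-\delta)=o(1/T)$. The two interactions are thus at total variation distance $o(1)$.

In Instance I, each pull of an arm other than arm 1 costs $\delta\sigma$. Hence

$$1-\frac{\mathbb EN_1}{T}\le\frac{\sqrt2(1+\delta)B_0\Gamma_\pi(B_0)}{\delta B}+o(1),$$

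and the same inequality holds in Instance II. There, each pull of arm 1 costs $(2\lambda-\delta)\sigma$. It follows that

$$\Gamma_\pi(B)\ge\frac{2\lambda-\delta}{\sqrt2(1+\delta)}\left(1-\frac{\sqrt2(1+\delta)B_0\Gamma_\pi(B_0)}{\delta B}\right).$$

Let $B\to\infty$, and then $\delta\downarrow0$ and $\lambda\uparrow2b$. □

**Proof of Theorem 6** (a) For large $T$, $B_T=(\ln\omega(T))^{1/4}$ bounds both the centres and the corruptions, so Theorem 2 applies with $B_T$. Since $\varphi/Q\ge1/2$ on $[0,\infty)$,

$$1/J_i\le2\sigma_i^2/\varphi(4B_T/\sigma_i)=e^{\mathcal O(\sqrt{\ln\omega(T)})}=o(\omega(T)).$$

The term $2B_TK$ is also $o(\omega(T))$.

(b) Choose $\lambda\in(\Delta/\sigma,2b)$. Give arm 1 centre $\Delta$ and the other arms centre 0. Corrupt arm 2 by the law $H$ of Lemma 4 with the plus sign, and corrupt all other arms by the value 0.

For large $B'$, form an alternative instance by changing arm 2 to $\mathcal N(\lambda\sigma,\gamma^2\sigma^2)$, with corruptions drawn from $H'$ and clipped to $[-B',B']$. The two observed laws of arm 2 agree on $(-B',B')$, and the first has no mass at $\pm B'$. With $\varphi_1$ as in Lemma 4, their divergence is

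$$k(B')=q\int_{|y|>B'/\sigma}\varphi\ln(\varphi/\varphi_1),$$

which tends to 0 as $B'\to\infty$.

Apply the two facts from Appendix A to the event $\{N_2>T/2\}$. The regrets on the two instances sum to at least

$$\frac T4\min\{\Delta,\lambda\sigma-\Delta\}\,e^{-k(B')\mathbb EN_2}.$$

This sum is at most $T^{o(1)}$, so $\liminf_T\mathbb EN_2/\ln T\ge1/k(B')$. Let $B'\to\infty$. □

## C Proofs from Sect. 6

**Proof of Theorem 7** Let $\delta_t=\langle\mathbf w^*-\mathbf w_t,\mathbf x_t\rangle\in[-2B,2B]$, and let $\bar s_t$ be the expectation of $s_t$ given the past and $\mathbf x_t$. A corrupted round always has $s_t=0$. By the symmetry of $f_t$,

$$\bar s_t=q\int_{2B-\delta_t}^{2B+\delta_t}f_t .$$

Since $f_t\ge f_t(2B)$ on $[0,2B]$, it follows that $\delta_t\bar s_t\ge\kappa\delta_t^2$.

By Hoeffding's lemma, $\exp\sum_{j\le t}\big(\kappa\delta_j(\bar s_j-s_j)-\kappa^2\delta_j^2/2\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-1/T$,

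$$\sum_{j\le t}\delta_js_j\ge\frac\kappa2\sum_{j\le t}\delta_j^2-\frac{\ln T}\kappa\qquad\text{for all }t.\tag{5}$$

Let $Z_t=\|\mathbf w_t-\mathbf w^*\|_{M_t}^2$. The projection does not increase the distance to $\mathbf w^*$, so

$$Z_{t+1}\le Z_t+\delta_t^2-\frac2\kappa\delta_ts_t+\frac1{\kappa^2}\|\mathbf x_t\|^2_{M_{t+1}^{-1}} .$$

We also have $\|\mathbf x_t\|^2_{M_{t+1}^{-1}}=1-\det M_t/\det M_{t+1}$, which gives

$$\sum_{t\le T}\|\mathbf x_t\|^2_{M_{t+1}^{-1}}\le\ln\det M_{T+1}\le d\ln(1+T/d).\tag{6}$$

Summing the recursion and using (5), (6) and $Z_1\le B^2$ shows that $Z_t\le\beta^2$ for all $t$.

On this event, step 1 incurs regret at most $2\beta\|\mathbf x_t\|_{M_t^{-1}}$ in round $t$. Since $\|\mathbf x_t\|_{M_t^{-1}}\le1$, we have $\|\mathbf x_t\|^2_{M_t^{-1}}\le2\|\mathbf x_t\|^2_{M_{t+1}^{-1}}$. The Cauchy–Schwarz inequality and (6) now give the first term of the bound. The failure of (5) contributes at most $2B$. Finally, $2Bf_t(2B)\le1/2$ implies $B\le1/(4\kappa)$, which gives the stated order. □

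## References

Agrawal, S., Mathieu, T., Basu, D., & Maillard, O.-A. (2024). CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. In *ALT*. arXiv:2309.16563.

Altschuler, J., Brunel, V.-E., & Malek, A. (2019). Best arm identification for contaminated bandits. *Journal of Machine Learning Research*, *20*.

Ashutosh, K., Nair, J., Kagrecha, A., & Jagannathan, K. (2021). Bandit algorithms: Letting go of logarithmic regret for statistical robustness. In *AISTATS*.

Bubeck, S., Cesa-Bianchi, N., & Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, *59*(11).

Carpentier, A., Delattre, S., Roquain, E., & Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics*, *49*(1).

Chen, M., Gao, C., & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, *46*(5).

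Chen, S., Koehler, F., Moitra, A., & Yau, M. (2021). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In *FOCS*.

Daskalakis, C., Gouleakis, T., Tzamos, C., & Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. In *FOCS*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., & Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Gupta, A., Koren, T., & Talwar, K. (2019). Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*.

Hadiji, H., & Stoltz, G. (2023). Adaptation to the range in K-armed bandits. *Journal of Machine Learning Research*, *24*.

He, J., Zhou, D., Zhang, T., & Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, *35*(1).

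Kapoor, S., Patel, K. K., & Kar, P. (2019). Corruption-tolerant bandit learning. *Machine Learning*, *108*, 687–715.

Lattimore, T., & Szepesvári, C. (2020). *Bandit algorithms*. Cambridge University Press.

Luo, Y., & Gao, C. (2024). Adaptive robust confidence intervals. arXiv preprint.

Lykouris, T., Mirrokni, V., & Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. In *STOC*.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., & Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv preprint.

Manski, C. F. (2009). Diversified treatment under ambiguity. *International Economic Review*, *50*(4).

Mosteller, F. (1946). On some useful "inefficient" statistics. *The Annals of Mathematical Statistics*, *17*(4).

Niss, L., & Tewari, A. (2020). What you see may not be what you get: UCB bandit algorithms robust to ε-contamination. In *UAI*. arXiv:1910.05625.

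Vapnik, V. N. (1995). *The nature of statistical learning theory*. Springer.

Zhang, L., Yang, T., Jin, R., Xiao, Y., & Zhou, Z.-H. (2016). Online stochastic linear optimization under one-bit feedback. In *ICML*.
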